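\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\Tp}{T_{\mathrm{prox}}}
\newcommand{\Tg}{T_{\mathrm{grad}}}

\title{Implicit versus Explicit Sampling:\\ Optimal Complexity Under Isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the query complexity of sampling from $\nu\propto e^{-f}$ on $\R^n$ when $\nu$ satisfies a log-Sobolev inequality with constant $\alpha$, the gradient of $f$ is $L$-Lipschitz, and its Hessian is $M$-Lipschitz. Let $\kappa=L/\alpha$ and $\bk=\min\{L,(nM^2)^{1/3}\}/\alpha$. Suppose $\kappa\le n$ and $\bk$ exceeds a constant. Up to a factor $n^{o(1)}$, the number of proximal steps needed for constant accuracy in total variation is $\bk$, and the number of gradient evaluations needed is $\sqrt{\kappa\bk}$. So implicit methods beat explicit ones by the factor $\sqrt{\kappa/\bk}$, and no more. The lower bounds hold for all randomized algorithms, even if proximal steps of arbitrary size are solved exactly and globally.
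\end{abstract}

\section{Introduction}

Isoperimetry is enough for the Langevin dynamics to mix quickly, with no convexity or smoothness. An algorithm has to pay for discretizing time, and it can do so in two ways. An explicit method evaluates $\nabla f$. An implicit method takes proximal steps
\begin{align}\label{Eq:Prox}
y\ \mapsto\ \arg\min_{x\in\R^n}\Big\{f(x)+\frac{1}{2\epsilon}\|x-y\|^2\Big\}.
\end{align}
In optimization, proximal steps remove smoothness from the convergence rate altogether. We ask what they achieve in sampling.

Our starting point is Wibisono's analysis~\cite{W19} of the Proximal Langevin Algorithm (PLA) of~\cite{P16,B18}. It assumes that $\nu\propto e^{-f}$ satisfies the log-Sobolev inequality with constant $\alpha$ ($\alpha$-LSI) and is $(L,M)$-smooth, meaning that $\nabla f$ is $L$-Lipschitz and $\nabla^2f$ is $M$-Lipschitz. The step size there is below $1/L$, where a proximal step can be imitated by a few gradient steps. That paper asks whether smoothness can be weakened, and whether proximal versions of other algorithms, such as the underdamped dynamics, converge faster. We find the best rate that any proximal method can have on this class, and also the best rate of any gradient method.

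Both rates are governed by one quantity. Define
\begin{align}\label{Eq:Bar}
\bar L=\min\big\{L,\ \max\{\alpha,(nM^2)^{1/3}\}\big\},\qquad \kappa=\frac L\alpha,\qquad \bk=\frac{\bar L}{\alpha}.
\end{align}
Let $\Tp(\delta)$ and $\Tg(\delta)$ be the least numbers of proximal and of gradient queries that suffice to sample every such target within total variation (TV) distance $\delta$, given a point where $f$ is within $n$ of its minimum. Section~\ref{Sec:Oracles} has the precise model. Throughout, $c$ and $C$ denote positive universal constants.

\begin{theorem}\label{Thm:Upper}
For each $\gamma>0$ there is $C_\gamma$ such that for all $n\ge1$, $0<\alpha\le L$, $0\le M\le\infty$ and $0<\delta\le\frac14$,
\begin{align*}
\Tp(\delta)\le C_\gamma\,\bk\,\Big(\frac{n\bk}{\delta}\Big)^{\gamma}\log^2(e\kappa),\qquad
\Tg(\delta)\le C_\gamma\sqrt{\kappa\bk}\,\Big(\frac{n\bk}{\delta}\Big)^{\gamma}\log^2(e\kappa).
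\end{align*}
\end{theorem}

\begin{theorem}\label{Thm:Lower}
If $\min\{\bk,n\}\ge C$, then
\begin{align*}
\Tp(\tfrac14)\ge c\,\min\{\bk,n\},\qquad
\Tg(\tfrac14)\ge c\,\sqrt{\min\{\kappa,n\}\,\min\{\bk,n\}}.
\end{align*}
\end{theorem}

\begin{corollary}\label{Cor:Main}
Uniformly over $C\le\bk\le\kappa\le n$, as $n\to\infty$,
\begin{align*}
\Tp(\tfrac14)=\bk\,n^{o(1)},\qquad \Tg(\tfrac14)=\sqrt{\kappa\bk}\,n^{o(1)}.
\end{align*}
The first identity needs only $C\le\bk\le n$ and $\log\kappa=n^{o(1)}$.
\end{corollary}

In this range there is a threshold at $L=(nM^2)^{1/3}$. Below it, neither implicit steps nor the Lipschitz Hessian give any polynomial gain. Above it, the implicit complexity stops growing with $L$, while the explicit one grows like $\sqrt L$. The dependence on $1/\alpha$ is always linear, so momentum cannot improve it. For example, if $\alpha=M=1$ and $L=n$, the two complexities are $n^{1/3+o(1)}$ and $n^{2/3+o(1)}$. The bound for PLA in this case is $\tilde O(n^2)$, and the best earlier bound we know is $n^{1+o(1)}$.

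\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Algorithm} & {\bf Oracle} & {\bf Queries} & {\bf Lower bound}\\ \hline\hline
Unadjusted Langevin~\cite{VW19} & gradient & $\tilde O(n\kappa^2)$ & \\ \hline
PLA~\cite{W19} & proximal & $\tilde O(n^{1/2}\kappa^{3/2}+n^{3/2}M\alpha^{-3/2})$ & \\ \hline
Proximal sampler~\cite{FYC23,AC24} & gradient & $\tilde O(\kappa\, n^{1/2})$ & \\ \hline
Proximal sampler~\cite{G26} & gradient & $\kappa\,n^{o(1)}$ & \\ \hline
This paper & gradient & $\sqrt{\kappa\bk}\,n^{o(1)}$ & $\Omega(\sqrt{\kappa\bk})$\\ \hline
This paper & proximal & $\bk\,n^{o(1)}$ & $\Omega(\bk)$\\ \hline
\end{tabular}
\caption{Queries for constant TV error under $\alpha$-LSI and $(L,M)$-smoothness, for $C\le\bk\le\kappa\le n$.}
\end{table}

Our upper bounds use the proximal sampler of Lee, Shen and Tian~\cite{LST21}, whose convergence under LSI is due to Chen, Chewi, Salim and Wibisono~\cite{CCSW22}. Its inner sampling problem is normally made easy by a step size of order $1/L$. Subpolynomial query complexity for well-conditioned targets was obtained by OpenAI~\cite{O26}, and extended to LSI and general accuracy by Guo et al.~\cite{G26}. We use the latter as a black box, and it is the source of the factor $n^{o(1)}$. What we add is that the step size can be raised to about $1/\bar L$ without any convexity assumption. The use of a Lipschitz Hessian to obtain local near-convexity is familiar from optimization~\cite{NP06,CDHS18}. A bound of the same shape as our gradient bound appears in~\cite{YGC26}: it is $\tilde O(\sqrt{\kappa(1+\ell/\alpha)}\,n^{1/4})$, from a warm start, assuming $\nabla^2f\succeq-\ell I$ everywhere.

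For lower bounds, the closest work is that of Chewi et al.~\cite{C24}. They show that Gaussians need $\Omega(\min\{\sqrt\kappa,n\})$ gradient queries, by reducing the estimation of an inverse trace to sampling and using the Wishart method of~\cite{BHSW20}; see~\cite{ZS26a} for sharper Gaussian bounds. Gaussians are easy for proximal methods, so they cannot give Theorem~\ref{Thm:Lower}. Zhou and Suzuki~\cite{ZS26b} study first-order query complexity under strong logconcavity and LSI, with lower bounds built from Gaussian random fields. We claim no priority for the special case of gradient queries with $M=\infty$. The proximal lower bound and the dependence on $M$ are, to our knowledge, new.

We too reduce from an inverse trace. Our targets have one slow coordinate that controls the variance of all the others, as in Neal's funnel~\cite{N03}. It amplifies a tiny change of the trace into a change of sign. A sampler must therefore pay the Monte Carlo cost of trace estimation, which is $\bk$ probes (compare~\cite{WWZ14,MMMW21}). With gradients, each probe also costs a linear solve, or $\sqrt{\kappa/\bk}$ queries. We prove that the two costs multiply by an exact computation for \emph{inverse} Wishart matrices.

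Section~\ref{Sec:Upper} describes the model and the algorithm, and Section~\ref{Sec:Lower} the lower bounds. Section~\ref{Sec:Review} collects the known results we use. The lemmas are proved in Sections~\ref{Sec:ProofUpper} and~\ref{Sec:ProofLower}, and Section~\ref{Sec:Disc} discusses what remains.

\section{Algorithm and upper bounds}\label{Sec:Upper}

\subsection{Log-Sobolev inequality and smoothness}

Write $H_\nu(\rho)=\E_\rho[\log\frac\rho\nu]$ for the Kullback-Leibler (KL) divergence and $J_\nu(\rho)=\E_\rho[\|\nabla\log\frac\rho\nu\|^2]$ for the relative Fisher information. The $\alpha$-LSI states that $H_\nu(\rho)\le\frac1{2\alpha}J_\nu(\rho)$ for all $\rho$. We call $f\in C^2(\R^n)$ \emph{$(L,M)$-smooth} if, in operator norm,
\begin{align*}
\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|\qquad\text{for all }x,y.
\end{align*}
The second condition is void when $M=\infty$.

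\subsection{Oracles}\label{Sec:Oracles}

A \emph{gradient query} at $x$ returns $f(x)$ and $\nabla f(x)$. A \emph{proximal query} at $(y,\epsilon)$, with $\epsilon>0$ arbitrary, returns a global minimizer $x$ of~\eqref{Eq:Prox} together with $f(x)$ and $\nabla f(x)$. Ties are broken lexicographically. We also allow $\epsilon=0$, which is a gradient query at $y$. The normalizing constant of $e^{-f}$ is not given.

An algorithm knows $n,\alpha,L,M$ and a point $x^\ast$ with $f(x^\ast)\le\inf f+n$. Its queries and its output are Borel functions of a random seed and the earlier answers. Only queries are counted, in the worst case. In our lower bounds $x^\ast$ is a global minimizer.

\begin{example}
Let $f(x)=\frac12x^\top Ax$, so $M=0$ and $\bk=1$. A gradient query multiplies a vector by $A$, and a proximal query multiplies it by $(I+\epsilon A)^{-1}$. To sample is to apply $A^{-1/2}$ to Gaussian noise. At constant relative accuracy, this takes a polynomial of degree $O(\sqrt\kappa)$ or a rational function of degree $O(\log(e\kappa))$.
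\end{example}

\subsection{The proximal sampler with long steps}

If $nM^2\ge L^3$, then $\bk=\kappa$. Since $\|\nabla f(x^\ast)\|^2\le2Ln$, Theorem~\ref{Thm:Upper} then follows from Fact~\ref{Fact:Sub} in Section~\ref{Sec:Review}. Otherwise we may increase $M$ so that $nM^2=\bar L^3$, and we assume this from now on. For the analysis we normalize $\inf f=0$. The algorithm uses only differences of values of $f$.

Let $\xi\in(0,\frac14)$ be a failure probability and $c_0$ a small universal constant. Set
\begin{align}\label{Eq:Param}
D=n\log(8e^5\kappa)+2\log\frac3\xi,\qquad \eta=\frac{c_0}{(DM^2)^{1/3}}\le\frac1{\bar L}.
\end{align}
Define $f_y(x)=f(x)+\frac1{2\eta}\|x-y\|^2$ and $\nu^y\propto e^{-f_y}$. The ideal chain is
\begin{align}\label{Eq:Chain}
x_0\sim\N\Big(x^\ast,\frac1{2L}I\Big),\qquad y_k\sim\N(x_k,\eta I),\qquad x_{k+1}\sim\nu^{y_k}.
\end{align}
Let $\rho_k$ be the law of $x_k$.

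\subsection{Analysis of one step}

The function $f_y$ may be nonconvex and badly conditioned. However, the chain stays at low energy, and there $\nu^y$ is easy to sample.

\begin{lemma}\label{Lem:Energy}
We have $H_\nu(\rho_0)\le D$, and $\Pr(f_{y_k}(x_k)>2D)\le2\xi$ for every $k$.
\end{lemma}

\begin{lemma}\label{Lem:OneStep}
For each $\gamma>0$ there is a procedure with input $(x,y)$ whose output is within TV distance $7\xi$ of $\nu^y$ whenever $f_y(x)\le2D$. It can be run with $C_\gamma(D/\xi)^\gamma\log(e\kappa)$ proximal queries, or with $C_\gamma(D/\xi)^\gamma\sqrt{\kappa/\bk}$ gradient queries.
\end{lemma}

\begin{proof}[Proof sketch]
An eigenvalue of $\nabla^2f(x)$ far below $-(DM^2)^{1/3}$ would let $f$ fall below its infimum. Hence $B=\nabla^2f_y(x)\succeq\frac1{2\eta}I$. Nearly all of $\nu^y$ lies within distance $O(\sqrt{\eta D})$ of $x$, where the Hessian changes by $O(M\sqrt{\eta D})\ll1/\eta$. So $\nu^y$ is well conditioned after the change of variables $B^{-1/2}$, which we apply as in the Gaussian example. The full proof is in Section~\ref{Sec:ProofOneStep}.
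\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Upper}}

\begin{proof}
Let $\Gamma=n\bk\log(e\kappa)/\delta$ and $\xi=c_1\Gamma^{-2}$, with $c_1$ small. Then $D/n\le C\log(e\kappa)\log(\Gamma/c_1)$. By Fact~\ref{Fact:PS}, Lemma~\ref{Lem:Energy} and Pinsker's inequality, $\TV(\rho_k,\nu)\le\delta/2$ for
\begin{align*}
k=\Big\lceil\frac{C}{\alpha\eta}\log\frac D\delta\Big\rceil\le C\,\bk\,\log^{1/3}(e\kappa)\,\log^2(\Gamma/c_1).
\end{align*}
Run~\eqref{Eq:Chain} with the procedure of Lemma~\ref{Lem:OneStep}, and couple it to the ideal chain one step at a time. By Lemmas~\ref{Lem:Energy} and~\ref{Lem:OneStep}, the chains separate with probability at most
\begin{align*}
9k\xi\le C\delta\,(c_1/\Gamma)\log^2(\Gamma/c_1)\le\delta/2
\end{align*}
if $c_1$ is small enough. Finally, $D/\xi\le C\Gamma^4$. Multiplying $k$ by the costs in Lemma~\ref{Lem:OneStep}, taken with a smaller value of $\gamma$, gives both bounds.
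\end{proof}

\section{Lower bounds}\label{Sec:Lower}

\subsection{A target that amplifies a trace}

Let $N=n-1$ and write $x=(t,z)\in\R\times\R^N$. Fix a smooth nondecreasing function $b$ on $[0,\infty)$ such that $b(u)=u$ on $[0,4]$, $b(u)\le u$ everywhere, and $b$ is constant on $[6,\infty)$. Let $a(s)=\frac{a_0}2(1+\tanh s)$. Here $a_0\in(0,1]$ is a universal constant, small enough that the Hessian of $w\mapsto\frac{a_0}2b(\|w\|^2)$ has norm at most $\frac12$.

Let $\mu$ be a probability measure on $[0,\infty)$ with third moment at most a constant $C_1$, and put $\Lambda(u)=\int\log(1+uv)\,d\mu(v)$. For $K\ge1$ and a positive definite $N\times N$ matrix $A$, define $\nu_A\propto e^{-f_A}$ by
\begin{align}\label{Eq:Hard}
f_A(t,z)=\frac12z^\top Az+\frac{t^2}{2K}+\frac N2\left[a\Big(\frac t{\sqrt N}\Big)\,b\Big(\frac{\|z\|^2}N\Big)-\Lambda\Big(a\Big(\frac t{\sqrt N}\Big)\Big)\right].
\end{align}
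Only $A$ is hidden from the algorithm. Integrating out $z$ adds about $\frac12\log\det(I+aA^{-1})$ to the potential of $t$. The derivative of this term in $a$ is $\frac12\Tr[(A+aI)^{-1}]$. The known term $\Lambda$ cancels it, except for a small remainder that pushes $t$ to one side.

Given $\theta>0$, we say that $A$ \emph{has sign} $\sigma\in\{+1,-1\}$ if $A\succeq I$ and
\begin{align}\label{Eq:Sign}
\big|\log\det(I+uA^{-1})-N\Lambda(u)-\sigma\theta g(u)\big|\le C_1\qquad\text{for }0\le u\le1,
\end{align}
for some $g\in C^2[0,1]$ with $1/C_1\le g'\le C_1$ and $|g''|\le C_1$.

\begin{lemma}\label{Lem:Funnel}
There are $C_0,c,C$, depending only on $C_1$, with the following property. Let $1\le K\le cN$ and $\theta=\lceil C_0\sqrt{N/K}\rceil$. If $A$ has sign $\sigma$, then:
\begin{enumerate}
\item $f_A$ is $(\|A\|+C,\,C/\sqrt N)$-smooth, and has a global minimizer that does not depend on $A$;
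\item $\nu_A(\sigma t<0)\ge0.99$;
\item $\nu_A$ satisfies LSI with constant $c/K$.
\end{enumerate}
\end{lemma}

\subsection{Two ensembles whose sign is hard to learn}

A \emph{product} is an evaluation $v\mapsto Av$. The \emph{transcript} of an adaptive algorithm consists of its seed and the answers it receives. In the next two lemmas $N\ge C$, the parameter $\theta$ is an integer in $[1,N/8]$, and $1\le T\le N/8$. The constant $C_1$ is universal, and $\mu$ does not depend on $\sigma$.

\begin{lemma}\label{Lem:Proj}
Let $A_\sigma=I+\Pi$, where $\Pi$ is a uniformly random orthogonal projection of rank $\lfloor N/2\rfloor-\sigma\theta$. For a suitable $\mu$:
\begin{enumerate}
\item $A_\sigma$ has sign $\sigma$;
\item a proximal query to $f_{A_\sigma}$ can be answered exactly from one product, without knowing $\sigma$;
\item for any algorithm making $T$ products, the KL divergence between its transcripts under $A_+$ and $A_-$ is at most $CT\theta^2/N$.
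\end{enumerate}
\end{lemma}

\begin{lemma}\label{Lem:Wishart}
Let $24\sqrt N\le r\le N$ be an integer, and let $X$ be an $N\times(N+r)$ standard Gaussian matrix. Put
\begin{align*}
S=\frac{XX^\top}{16N},\qquad A_\sigma=\Big(1+\frac{\sigma\theta}N\Big)^{-1}S^{-1}.
\end{align*}
For a suitable $\mu$:
\begin{enumerate}
\item with probability at least $0.98$, $A_\sigma$ has sign $\sigma$ and $\|A_\sigma\|\le1152\,N^2/r^2$;
\item for any algorithm making $T$ products, the KL divergence between its transcripts under $A_+$ and $A_-$ is at most $CT(r+T)\theta^2/N^2$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{Thm:Lower}}

\begin{proof}
Since $\bk>1$, we have $\bar L=\min\{L,(nM^2)^{1/3}\}$. Put
\begin{align*}
\ell=c_2\bar L,\qquad K=c_3\min\{\bk,n\},\qquad f(x)=f_A(\sqrt\ell\,x),
\end{align*}
where first $c_2$ and then $c_3$ are chosen small. Take $\theta$ from Lemma~\ref{Lem:Funnel}. If $\min\{\bk,n\}$ is large enough, then $K\ge1$ and $\theta\le N/8$. Also $\theta^2\le CN/K$. A query to $f$ is equivalent to a query of the same kind to $f_A$.

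Suppose $A$ has sign $\sigma$ and $\ell\|A\|\le L/2$. By Lemma~\ref{Lem:Funnel} and scaling, $\|\nabla^2f\|\le\ell(\|A\|+C)\le L$. The Lipschitz constant of $\nabla^2f$ is at most $C\ell^{3/2}/\sqrt N\le M$, and the LSI constant is at least $c\ell/K\ge\alpha$. So $f$ is in our class, with a minimizer $x^\ast$ that reveals nothing about $A$. A sampler with TV error $\frac14$ then outputs a point with $\sigma t<0$ with probability at least $0.74$.

If these two conditions on $A_\sigma$ hold with probability $0.98$, the sign of $t$ identifies $\sigma$ with probability at least $0.72$ under each hypothesis. The transcripts are then at TV distance at least $0.44$, so their KL divergence is at least $\frac13$. Let $T$ be the number of queries. We may assume $T\le N/8$, since otherwise both bounds hold.

For proximal queries, use Lemma~\ref{Lem:Proj}. Here $\ell\|A_\sigma\|=2\ell\le L/2$. We get $\frac13\le CT/K$, which is the first bound.

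For gradient queries, note from~\eqref{Eq:Hard} that a query at $(t,z)$ is answered by the one product $Az$. Use Lemma~\ref{Lem:Wishart} with
\begin{align*}
r=\big\lceil\max\{24\sqrt N,\ 50N\sqrt{\ell/L}\}\big\rceil.
\end{align*}
Then $r\le N$ and $1152\,\ell N^2/r^2\le L/2$. We get $T(r+T)\ge cNK$. Since $K\ge1$, this gives
\begin{align*}
T\ge c\min\Big\{\sqrt{NK},\ \frac{NK}r\Big\}\ge c\min\Big\{\sqrt{NK},\ K\sqrt{\kappa/\bk}\Big\}.
\end{align*}
The right side is of order $\min\{\sqrt{n\bk},\sqrt{\kappa\bk}\}$ if $\bk\le n$, and of order $n$ otherwise.
\end{proof}

\section{A review of LSI and the proximal sampler}\label{Sec:Review}

We use the following standard properties; see~\cite{BGL14,OV00}. If $V$ is $\alpha$-strongly convex, then the distribution proportional to $e^{-V}$ satisfies $\alpha$-LSI, and its mean squared distance to the minimizer of $V$ is at most $n/\alpha$. Adding a function bounded by $C$ to the potential changes the LSI constant by a factor at most $e^{2C}$ (Holley--Stroock).

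If $\nu$ satisfies $\alpha$-LSI, then it satisfies Talagrand's inequality $W_2(\rho,\nu)^2\le\frac2\alpha H_\nu(\rho)$ and the Poincar\'e inequality $\mathrm{Var}_\nu(\phi)\le\frac1\alpha\E_\nu\|\nabla\phi\|^2$. For $1$-Lipschitz $\phi$ it also satisfies
\begin{align}\label{Eq:Conc}
\nu(\phi>\E_\nu\phi+u)\le e^{-\alpha u^2/2}\qquad(u\ge0).
\end{align}

\begin{fact}[{\cite[Theorem 3]{CCSW22}}]\label{Fact:PS}
For every $\eta>0$, the transition in~\eqref{Eq:Chain} preserves $\nu$. Under $\alpha$-LSI, $H_\nu(\rho_k)\le(1+\alpha\eta)^{-2k}H_\nu(\rho_0)$.
\end{fact}

\begin{fact}[\cite{G26}]\label{Fact:Sub}
For each $\gamma>0$ there is $C_\gamma$ such that the following holds. Suppose $\nabla V$ is $L$-Lipschitz and $\pi\propto e^{-V}$ satisfies $\alpha$-LSI on $\R^n$. Given any point $x_0$, one can sample within TV distance $\delta$ of $\pi$ using at most
\begin{align*}
C_\gamma\,\kappa\,\big(n+\kappa+\delta^{-1}+\|\nabla V(x_0)\|^2/L\big)^\gamma
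\end{align*}
gradient queries, where $\kappa=L/\alpha$.
\end{fact}

\begin{fact}[\cite{DS01}]\label{Fact:DS}
With probability at least $1-2e^{-u^2/2}$, all singular values of an $N\times(N+r)$ standard Gaussian matrix lie within $\sqrt N+u$ of $\sqrt{N+r}$.
\end{fact}

Theorem~\ref{Thm:Lower} does not use Facts~\ref{Fact:PS} and~\ref{Fact:Sub}.

\section{Proofs for Section~\ref{Sec:Upper}}\label{Sec:ProofUpper}

\subsection{Proof of Lemma~\ref{Lem:Energy}}

\begin{proof}
From $f(x^\ast)\le n$ and $\|\nabla f(x^\ast)\|^2\le2Ln$ we get $f(x)\le2n+L\|x-x^\ast\|^2$. Hence $\rho_0\le We^{-f}$ with $W=(e^4L/\pi)^{n/2}$. The chain preserves $\nu$, so $\rho_k\le We^{-f}$ for all $k$.

Let $Z=\int e^{-f}$ and let $m$ be the mean of $\nu$. A ball of radius $R$ has volume at most $(2\pi eR^2/n)^{n/2}$. By the Poincar\'e inequality, $\E_\nu\|x-m\|^2\le n/\alpha$, so the ball of radius $\sqrt{2n/\alpha}$ about $m$ has mass at least $\frac12$. Since $f\ge0$, this gives $Z\le2(4\pi e/\alpha)^{n/2}$. Therefore $WZ\le2(4e^5\kappa)^{n/2}$, and $H_\nu(\rho_0)\le\log(WZ)\le D$.

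By~\eqref{Eq:Conc}, the complement of the ball of radius $2\sqrt{D/\alpha}$ about $m$ has $\nu$-mass at most $e^{-D/2}$. Treating this ball and its complement separately, and using $(D/n)^{n/2}\le e^{D/2}$, we get
\begin{align*}
\rho_k(f>D)\le WZe^{-D/2}+We^{-D}\Big(\frac{8\pi eD}{n\alpha}\Big)^{n/2}\le3(8e^5\kappa)^{n/2}e^{-D/2}=\xi.
\end{align*}
Finally, $\|x_k-y_k\|^2/\eta$ has law $\chi^2_n$. It exceeds $2D$ with probability at most $2^{n/2}e^{-D/2}\le\xi$.
\end{proof}

\subsection{Auxiliary results}

The first lemma is a standard approximation; see~\cite{HHT08} for much more precise versions.

\begin{lemma}\label{Lem:Approx}
Let $\lambda_0>0$ and $k\ge2$. There is a function $p$ with $|\lambda p(\lambda)^2-1|\le c_0$ on $[\lambda_0,k\lambda_0]$ of each of the following forms:
\begin{enumerate}
\item $p(\lambda)=\sum_{j=1}^Jw_j/(\lambda+\beta_j)$, with $w_j,\beta_j>0$ and $J\le C\log k$;
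\item a polynomial of degree at most $C\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{align*}
\lambda^{-1/2}=\frac2\pi\int_\R\frac{e^u\,du}{\lambda+e^{2u}}=\frac{\lambda^{-1/2}}\pi\int_\R\frac{du}{\cosh(u-\frac12\log\lambda)}.
\end{align*}
A Riemann sum with small constant mesh, over an interval of length $\frac12\log k+C$, has relative error at most $c_0/10$. This gives the first form.

For each $j$, a scaled Chebyshev polynomial $q_j$ of degree at most $C\sqrt k$ has $q_j(0)=1$ and $|q_j|\le c_0/10$ on $[\lambda_0+\beta_j,k\lambda_0+\beta_j]$. Multiply the $j$-th term by $1-q_j(\lambda+\beta_j)$. The sum becomes a polynomial. Since the terms are positive, its relative change is at most $c_0/10$.
\end{proof}

We will apply the preconditioner by difference quotients, which are accurate but not exact. So we need a version of Fact~\ref{Fact:Sub} that tolerates small errors. Let $\mathcal G$ be the set of $G\in C^2(\R^n)$ with $1$-Lipschitz Hessian and
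\begin{align*}
G(0)=0,\qquad\|\nabla G(0)\|\le3\sqrt D,\qquad\tfrac12I\preceq\nabla^2G\preceq\tfrac32I.
\end{align*}
Write $\pi_G\propto e^{-G}$.

\begin{lemma}\label{Lem:Tolerant}
There are $\tau>0$ and an algorithm making at most $C_\gamma(D/\xi)^\gamma$ gradient queries that samples within TV distance $5\xi$ of $\pi_G$ for every $G\in\mathcal G$, even if each answer has an arbitrary error of norm at most $\tau$.
\end{lemma}

\begin{proof}
Fact~\ref{Fact:Sub} gives an algorithm with this number of queries and error $\xi$ for exact answers. Take its seed to be uniform on $[0,1]$. By Arzel\`a--Ascoli, $\mathcal G$ is compact in the topology of local $C^2$ convergence, and $G\mapsto\pi_G$ is continuous in TV. Hence there is $s>0$ such that convolution with $\N(0,s^2I)$ moves every $\pi_G$ by at most $\xi$ in TV.

Call an algorithm with the same number of queries \emph{regular} if its queries and output are continuous, compactly supported functions of the seed and the earlier answers. For a regular algorithm $\mathcal A$, let $e_{\mathcal A}(G)$ be its TV error on $G$ after adding $\N(0,s^2I)$ to its output. Then $e_{\mathcal A}$ is continuous on $\mathcal G$.

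Let $\omega$ be any Borel probability measure on $\mathcal G$, and run the exact algorithm on $G\sim\omega$. Apply Lusin's theorem to each of its finitely many maps, under the law of the argument of that map. We obtain a regular $\mathcal A$ whose run coincides with the original one with probability at least $1-\xi$. Thus $\int e_{\mathcal A}\,d\omega\le3\xi$.

It follows that some finite convex combination of the functions $e_{\mathcal A}$ is below $4\xi$ everywhere. Otherwise we could separate their convex hull from the open convex set $\{e\in C(\mathcal G):e<4\xi\}$. This would give a probability measure $\omega$ with $\int e_{\mathcal A}\,d\omega\ge4\xi$ for all regular $\mathcal A$, a contradiction.

By convexity of TV, the corresponding mixture of algorithms has error at most $4\xi$. Its finitely many maps are uniformly continuous. So for small $\tau$, errors of size $\tau$ move its output by at most $s\xi$. After the Gaussian is added, this costs at most $\xi$ in TV.
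\end{proof}

\subsection{Proof of Lemma~\ref{Lem:OneStep}}\label{Sec:ProofOneStep}

\begin{proof}
With gradient queries, let $x^\circ=x$. With proximal queries, let $x^\circ$ be a global minimizer of $f_y$, which costs one query. In both cases $f(x^\circ)\le f_y(x^\circ)\le2D$.

\paragraph{Curvature at $x^\circ$.}
For a unit vector $v$ and $u=(D/M)^{1/3}$, Taylor's theorem gives
\begin{align*}
0\le\frac{f(x^\circ+uv)+f(x^\circ-uv)}2\le2D+\frac{u^2}2v^\top\nabla^2f(x^\circ)v+\frac{Mu^3}6.
\end{align*}
Hence $\nabla^2f(x^\circ)\succeq-5(DM^2)^{1/3}I=-(5c_0/\eta)I$. So the spectrum of $B=\nabla^2f_y(x^\circ)$ lies in $[\frac1{2\eta},L+\frac1\eta]$. The ratio of the endpoints is $k=2+2\eta L\le4\kappa/\bk$.

Let $P=p(B)$, with $p$ from Lemma~\ref{Lem:Approx}. We take the rational form for proximal queries and the polynomial form for gradient queries. Then $\|PBP-I\|\le c_0$ and $\|P\|\le2\sqrt\eta$.

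\paragraph{A well-conditioned surrogate.}
Let $G(w)=f_y(x^\circ+Pw)-f_y(x^\circ)$. On the convex set $\mathcal B=\{w:\|Pw\|\le80\sqrt{\eta D}\}$,
\begin{align}\label{Eq:Near}
\|\nabla^2G(w)-I\|\le c_0+4\eta\cdot80M\sqrt{\eta D}=c_0+320\,c_0^{3/2}\le2c_0.
\end{align}
With $R=20\sqrt D$, the set $\mathcal B$ contains the ball $\|w\|\le2R$. Let $h=\nabla G(0)$. On that ball, $-2D\le G(w)\le\langle h,w\rangle+\|w\|^2$. Taking $w$ of length $\sqrt D$ opposite to $h$ shows that $\|h\|\le3\sqrt D$.

Let $q(w)=\langle h,w\rangle+\frac12\|w\|^2$. Fix a smooth cutoff $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and set
\begin{align*}
\tilde G(w)=q(w)+\chi(\|w\|/R)\,\big(G(w)-q(w)\big).
\end{align*}
On $\|w\|\le2R$, the function $G-q$, its gradient and its Hessian are bounded by $4c_0R^2$, $4c_0R$ and $2c_0$. Its Hessian has Lipschitz constant at most $8M\eta^{3/2}\le8c_0^{3/2}$. The $j$-th derivative of $\chi(\|w\|/R)$ has norm at most $CR^{-j}$ for $j\le3$. By the product rule, $\tilde G\in\mathcal G$ if $c_0$ is small.

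\paragraph{The surrogate is accurate.}
Since $f_y(x)\ge\frac1{2\eta}\|x-y\|^2$, $\min f_y\le2D$ and $\nabla^2f_y\preceq(L+\frac1\eta)I$,
\begin{align*}
\nu^y(f_y>6D)\le\frac{e^{-3D}(4\pi\eta)^{n/2}}{e^{-2D}\big(2\pi/(L+1/\eta)\big)^{n/2}}=e^{-D}k^{n/2}\le\xi.
\end{align*}
Suppose $f_y(x^\circ+Pw)\le6D$. Comparing both $x^\circ$ and $x^\circ+Pw$ with $y$ gives $\|Pw\|\le(2+\sqrt{12})\sqrt{\eta D}$. So the segment from $0$ to $w$ lies in $\mathcal B$, and~\eqref{Eq:Near} gives
\begin{align*}
6D\ge G(w)\ge-3\sqrt D\,\|w\|+\tfrac13\|w\|^2.
\end{align*}
This forces $\|w\|\le R$. Thus $\pi_G\propto e^{-G}$ has mass at most $\xi$ outside the ball of radius $R$.

The same holds for $\pi_{\tilde G}$, by~\eqref{Eq:Conc}. Indeed, its mode has norm at most $6\sqrt D$, so its mean norm is at most $6\sqrt D+\sqrt{2n}\le8\sqrt D$. As $G=\tilde G$ on the ball, $\TV(\pi_G,\pi_{\tilde G})\le2\xi$.

The procedure draws $w$ by applying Lemma~\ref{Lem:Tolerant} to $\tilde G$, and its output is $x^\circ+Pw$. This has error at most $7\xi$ if the last multiplication by $P$ is exact. We deal with that multiplication below.

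\paragraph{Query count.}
To evaluate $\tilde G$ and $\nabla\tilde G$ to accuracy $\tau$, we need $O(1)$ gradient queries to $f$ and $O(1)$ sufficiently accurate multiplications by $P$. We show that the cost of a multiplication does not depend on its accuracy.

With gradient queries, $(\nabla f_y(x^\circ+\zeta v)-\nabla f_y(x^\circ))/\zeta$ differs from $Bv$ by at most $M\zeta\|v\|^2$. So $Pv$ can be computed to any prescribed accuracy with $C\sqrt k$ queries.

With proximal queries, let $\beta>0$ and let $x_\zeta$ be a global minimizer of
\begin{align*}
f_y(x)+\frac\beta2\|x-x^\circ\|^2-\zeta\langle v,x\rangle.
\end{align*}
This is one proximal query to $f$, with step size $(1/\eta+\beta)^{-1}$. Since $x^\circ$ minimizes $f_y$, we have $\|x_\zeta-x^\circ\|\le2\zeta\|v\|/\beta$ and $\nabla f_y(x^\circ)=0$. The stationarity condition at $x_\zeta$ then gives
\begin{align*}
\Big\|(B+\beta I)\frac{x_\zeta-x^\circ}\zeta-v\Big\|\le\frac{2M\zeta\|v\|^2}{\beta^2}.
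\end{align*}
So $Pv$ can be computed to any prescribed accuracy with $C\log k$ queries.

\paragraph{The last multiplication.}
Apply Lemma~\ref{Lem:Tolerant} with target error $3\xi$ in place of $5\xi$, which changes only $C_\gamma$. The exact point $x^\circ+Pw$ then has error at most $5\xi$. Integration by parts gives $\E_{\nu^y}\|\nabla f_y\|^2\le n(L+1/\eta)$. Hence translating $\nu^y$ by $v$ moves it by at most $\|v\|\sqrt{n(L+1/\eta)}$ in TV. Put $s=\xi/(n\sqrt{L+1/\eta})$, compute $x^\circ+Pw$ to accuracy $s\xi$, and add $\N(0,s^2I)$. The convolution and the inaccuracy each cost at most $\xi$, for a total of $7\xi$.
\end{proof}

\section{Proofs for Section~\ref{Sec:Lower}}\label{Sec:ProofLower}

\subsection{Proof of Lemma~\ref{Lem:Funnel}}

\begin{proof}
\emph{Smoothness.} The last term of~\eqref{Eq:Hard} is $N\Phi(x/\sqrt N)$, where
\begin{align*}
\Phi(s,w)=\tfrac12\big[a(s)b(\|w\|^2)-\Lambda(a(s))\big].
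\end{align*}
The first three derivatives of $\Lambda$ on $[0,1]$ are bounded in terms of the first three moments of $\mu$. Also, $b(\|w\|^2)$ is constant for $\|w\|^2\ge6$. So the second and third derivatives of $\Phi$ have operator norm at most $C$, whatever the dimension. This gives the smoothness bounds. Moreover, $f_A(t,z)\ge f_A(t,0)$, and $f_A(\cdot,0)$ is coercive and does not involve $A$. This gives a common global minimizer.

\emph{The marginal of $t$.} Fix $t$ and let $u=a(t/\sqrt N)$. Let $\nu_t$ be the conditional law of $z$ given $t$, and put
\begin{align*}
Z(u)=\int e^{-\frac12z^\top Az-\frac{Nu}2b(\|z\|^2/N)}\,dz,\qquad Z_0(u)=\int e^{-\frac12z^\top(A+uI)z}\,dz.
\end{align*}
Since $b(v)\le v$, we have $Z\ge Z_0$. Since $A\succeq I$ and $b'\ge0$, integration by parts gives
\begin{align*}
\E_{\nu_t}\|z\|^2\le\E_{\nu_t}\langle z,\nabla_zf_A\rangle=N.
\end{align*}
So $\nu_t$ has mass at least $\frac34$ on $\{\|z\|^2\le4N\}$, where the two integrands agree. Hence $Z_0\le Z\le\frac43Z_0$. Now $Z_0(u)=Z_0(0)\det(I+uA^{-1})^{-1/2}$. By~\eqref{Eq:Sign}, the marginal $\bar\nu$ of $t$ is proportional to $e^{-V-E}$, where $|E|\le C_1+1$ and
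\begin{align*}
V(t)=\frac{t^2}{2K}+\frac{\sigma\theta}2\,g\big(a(t/\sqrt N)\big).
\end{align*}
Once $K/N$ is small in terms of $C_0$,
\begin{align*}
\Big|V''-\frac1K\Big|\le\frac{C\theta}N\le\frac{2CC_0}{\sqrt{NK}}\le\frac1{2K}.
\end{align*}
Also $\sigma V'(0)\ge c\theta/\sqrt N\ge cC_0/\sqrt K$. So the minimizer $t_0$ of $V$ satisfies $\sigma t_0\le-cC_0\sqrt K$. Strong convexity of $V$ and the bound on $E$ give $\E_{\bar\nu}(t-t_0)^2\le CK$. These constants do not depend on $C_0$. By Chebyshev's inequality, $\bar\nu(\sigma t\ge0)\le C/C_0^2\le0.01$ for large $C_0$. By Holley--Stroock, $\bar\nu$ satisfies LSI with constant $c/K$.

\emph{LSI for $\nu_A$.} We use the two-scale argument of~\cite{OR07}. By the choice of $a_0$, $\nabla_z^2f_A\succeq\frac12I$, so each $\nu_t$ satisfies $\frac12$-LSI. Let $\rho$ be a smooth density with marginal $\bar\rho$ and conditionals $\rho_t$, and let $\phi=\log(\rho/\nu_A)$. Then
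\begin{align*}
\tfrac14W_2(\rho_t,\nu_t)^2\le H_{\nu_t}(\rho_t)\le\E_{\rho_t}\|\nabla_z\phi\|^2.
\end{align*}
Differentiating the two marginals gives
\begin{align*}
\partial_t\log\frac{\bar\rho}{\bar\nu}=\E_{\rho_t}[\partial_t\phi]-\big(\E_{\rho_t}[\partial_tf_A]-\E_{\nu_t}[\partial_tf_A]\big).
\end{align*}
The mixed derivative $\nabla_z\partial_tf_A$ comes only from $\Phi$, so its norm is at most $C$. The difference in parentheses is therefore at most $CW_2(\rho_t,\nu_t)$ in absolute value. It follows that $J_{\bar\nu}(\bar\rho)\le CJ_{\nu_A}(\rho)$. By the chain rule,
\begin{align*}
H_{\nu_A}(\rho)=H_{\bar\nu}(\bar\rho)+\E_{\bar\rho}[H_{\nu_t}(\rho_t)]\le CKJ_{\bar\nu}(\bar\rho)+J_{\nu_A}(\rho)\le CKJ_{\nu_A}(\rho).
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Proj}}

\begin{proof}
\emph{Sign.} Let $\mu$ have mass $\lfloor N/2\rfloor/N$ at $\frac12$ and the rest at $1$. The left side of~\eqref{Eq:Sign} vanishes for $g(u)=\log(1+u)-\log(1+u/2)$. Here $\frac16\le g'\le\frac12$ and $|g''|\le1$.

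\emph{Simulating a proximal query.} For $z\in\R^N$ write $z_1=\Pi z$ and $z_2=z-\Pi z$. Then $f_A(t,z)=F(t,\|z_1\|,\|z_2\|)$, where $F$ is known and is strictly increasing in each of its last two arguments. Consider a query at $(t',y)$ with step size $\epsilon>0$. One product reveals $y_1$ and $y_2$.

Every minimizer of~\eqref{Eq:Prox} has $z_i=r_iy_i/\|y_i\|$ with $r_i\ge0$, or $z_i=0$ if $y_i=0$. The triples $(t,r_1,r_2)$ that occur are exactly the minimizers of the known function
\begin{align*}
F(t,r_1,r_2)+\frac{(t-t')^2+(r_1-\|y_1\|)^2+(r_2-\|y_2\|)^2}{2\epsilon}.
\end{align*}
So the whole set of minimizers is determined. At each of them $Az=2z_1+z_2$ is known, and hence so are $f_A$ and $\nabla f_A$. For $\epsilon=0$, the product $Ay$ suffices directly.

\emph{Information.} A uniformly random projection of rank $k$ in dimension $d$ has the following description relative to a fixed unit vector $v$, by rotation invariance. Draw $\beta\sim\mathrm{Beta}(\frac k2,\frac{d-k}2)$ and an independent uniform unit vector $w\perp v$, and let $p=\sqrt\beta\,v+\sqrt{1-\beta}\,w$. The projection is $pp^\top+\Pi'$, where $\Pi'$ is a uniformly random projection of rank $k-1$ on $\{v,w\}^\perp$. Observing the image of $v$ is equivalent to observing $(\beta,w)$, and it determines the projection on $\mathrm{span}\{v,w\}$.

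We may assume that each query is a unit vector orthogonal to the subspace on which $\Pi$ is already known. Let $k$ be the rank of $\Pi$. By induction, query $j+1$ reveals a uniform direction, whose law does not depend on $k$, and an independent variable with law $\mathrm{Beta}(\frac{k-j}2,\frac{N-k-j}2)$. For $j<T$ both parameters are at least $N/10$, and each changes by $\theta$ when $\sigma$ is flipped.

A Beta variable is a function of two independent Gamma variables with these shape parameters. The KL divergence between Gamma laws of shapes $s,s'\ge N/10$ is a Bregman divergence of the log-gamma function, whose second derivative is at most $C/N$ on this range. So it is at most $C(s-s')^2/N$. Data processing and the chain rule give the bound $CT\theta^2/N$.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Wishart}}

\begin{proof}
Write $\lambda=1+\sigma\theta/N\in[\frac78,\frac98]$, so that $A_\sigma^{-1}=\lambda S$.

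\emph{Norms.} We have $\sqrt{N+r}-\sqrt N\ge r/(3\sqrt N)\ge8$. By Fact~\ref{Fact:DS} with $u=4$, with probability at least $1-2e^{-8}$ the singular values of $X$ lie in $[r/(6\sqrt N),\sqrt{8N}]$. Then $\|S\|\le\frac12$, so $A_\sigma\succeq I$. Also $\|A_\sigma\|\le2\cdot16N\cdot36N/r^2=1152N^2/r^2$.

\emph{Sign.} Let $\mu$ be the expected empirical spectral distribution of $S$. Its mean is at least $\frac1{16}$, and its third moment is at most $\E\|S\|^3\le C$. Let $Y_u=\Tr[S(I+uS)^{-1}]$ for $u\ge0$. The gradient of $Y_u$ in $X$ is $\frac1{8N}(I+uS)^{-2}X$, so the Gaussian Poincar\'e inequality gives $\mathrm{Var}(Y_u)\le1$. Now
\begin{align*}
\sup_{0\le u\le2}\big|\log\det(I+uS)-N\Lambda(u)\big|\le\int_0^2|Y_u-\E Y_u|\,du.
\end{align*}
By Markov's inequality, the right side is at most $200$ with probability at least $0.99$. On this event~\eqref{Eq:Sign} holds with
\begin{align*}
g(u)=\frac{\Lambda(\lambda u)-\Lambda(u)}{\lambda-1},\qquad g'(u)=\int\frac{v\,d\mu(v)}{(1+uv)(1+\lambda uv)}.
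\end{align*}
The moments of $\mu$ bound $g'$ and $|g''|$ from above. By Cauchy--Schwarz, for $u\le1$,
\begin{align*}
g'(u)\ge\frac{(\int v\,d\mu)^2}{\int v(1+2v)^2\,d\mu}\ge c.
\end{align*}

\emph{Information.} Let $\mathcal W_d(r,\lambda)$ be the law on positive definite $d\times d$ matrices with density proportional to
\begin{align*}
(\det\Sigma)^{(r-1)/2}\exp\Big(-\frac{\Tr\,\Sigma}{2\lambda}\Big).
\end{align*}
Then $\Sigma=\lambda XX^\top$ has law $\mathcal W_N(r,\lambda)$, and $A_\sigma=16N\Sigma^{-1}$. We show that one product with $\Sigma^{-1}$ turns the problem for $\mathcal W_d(r,\lambda)$ into the problem for $\mathcal W_{d-1}(r+2,\lambda)$.

By rotation invariance we may take the first query to be $e_1$. Parametrize $\Sigma$ by $s>0$, $\beta\in\R^{d-1}$ and a positive definite matrix $U$:
\begin{align*}
\Sigma=\begin{pmatrix}s+\beta^\top U\beta&\beta^\top U\\U\beta&U\end{pmatrix},\qquad
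\Sigma^{-1}=\frac1s\begin{pmatrix}1\\-\beta\end{pmatrix}\begin{pmatrix}1\\-\beta\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&U^{-1}\end{pmatrix}.
\end{align*}
The answer $\Sigma^{-1}e_1$ is equivalent to $(s,\beta)$. This parametrization has Jacobian $\det U$, and $\det\Sigma=s\det U$.

Put $Q=(I+\beta\beta^\top)^{1/2}$ and $\Sigma'=QUQ$. Then $\Tr\,\Sigma=s+\Tr\,\Sigma'$ and $dU=(\det Q)^{-d}\,d\Sigma'$. So the density of $(s,\beta,\Sigma')$ is proportional to
\begin{align*}
s^{(r-1)/2}e^{-s/(2\lambda)}\ \cdot\ (1+\|\beta\|^2)^{-(d+r+1)/2}\ \cdot\ (\det\Sigma')^{(r+1)/2}e^{-\Tr\,\Sigma'/(2\lambda)}.
\end{align*}
The three variables are independent. We have $s\sim\lambda\chi^2_{r+1}$, the law of $\beta$ does not depend on $\lambda$, and $\Sigma'\sim\mathcal W_{d-1}(r+2,\lambda)$. Since $U^{-1}=Q(\Sigma')^{-1}Q$, each later product with $\Sigma^{-1}$ can be computed from $(s,\beta)$ and one product with $(\Sigma')^{-1}$. This proves the claimed reduction.

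By induction, the transcript can be generated from independent variables $s_j\sim\lambda\chi^2_{r+1+2j}$, $0\le j<T$, and further randomness that does not depend on $\lambda$. The degrees of freedom add up to $T(r+T)$. Writing $\lambda_\pm=1\pm\theta/N$, data processing bounds the KL divergence between the transcripts by
\begin{align*}
\frac{T(r+T)}2\Big(\frac{\lambda_+}{\lambda_-}-1-\log\frac{\lambda_+}{\lambda_-}\Big)\le\frac{C\,T(r+T)\,\theta^2}{N^2}.
\end{align*}
\end{proof}

\section{Discussion}\label{Sec:Disc}

Under LSI and $(L,M)$-smoothness, an optimal sampler takes about $\bk$ steps, each of which solves problems of condition number $\kappa/\bk$. The first factor is the statistical cost of estimating an entropic force. The second is a cost of linear algebra. Proximal steps remove the second cost and leave the first.

Several limits of our results suggest further work. The bounds match only for $\bk\le n$ in the proximal case and $\kappa\le n$ in the gradient case, since a hidden matrix can be learned with $n$ products. The upper bounds count queries in real arithmetic, and the tolerance in Lemma~\ref{Lem:Tolerant} is not explicit. They are stated in TV, and it would be good to have them in KL or R\'enyi divergence. They start near the minimum value of $f$, whereas~\cite{W19} starts at a stationary point. Our hard targets rely on a cancellation that uses nonconvexity, so Theorem~\ref{Thm:Lower} makes no claim about logconcave targets. A full Hessian would also reveal $A$ at once, and we do not know whether a second-order oracle can beat $\bk$ under LSI.

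\end{document}
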